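# A direct proof, with one correction, of the error formulas for wavelet estimators of densities with many discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, McKay and Turlach (1996) gave three formulas for the mean integrated squared error of a hard-thresholded wavelet estimator of a density with a growing number of equally spaced jumps of equal size: an upper bound, an exact order and an asymptotic equivalent. We base all three on one approximation to the risk of a single coefficient. The exact order and the equivalent are proved under the original assumptions. These include a nondegeneracy condition on the wavelet, and require the number of jumps to be, respectively, at most of the order of and of smaller order than the primary resolution level. The upper bound is false as printed when the jumps are both very numerous and very small. We give a counterexample, and prove a corrected bound that agrees with the printed one outside that range.

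*Key words and phrases.* Density estimation, hard thresholding, jump, mean integrated squared error, wavelet.

## 1. Introduction

A thresholded wavelet estimator pays little for an isolated jump in its target, because at each resolution level only a few coefficients are affected. When jumps are numerous these small costs accumulate. Hall, McKay and Turlach (1996), henceforth HMT, described the total cost for a density with $m-1$ equally spaced jumps of size $\eta$, where $m$ and $\eta$ may depend on sample size. Our purpose is to give a simpler and complete proof of their theorem.

Our conclusions are as follows. Let $p$ be the primary resolution level. HMT's exact order, for $m=O(p)$, and their asymptotic equivalent, for $m=o(p)$, hold under their assumptions once evident misprints are repaired. Their general upper bound holds if $m=O(p)$, or if $n\eta^2/(p\log n)$ is bounded away from zero. In the remaining range it can fail by a power of $n$, and we prove it there with one term enlarged.

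The simplification comes from treating each coefficient once, under its true distribution. To first order, the risk of a coefficient is the sum of a signal term and a noise term. The signal term is just the squared coefficient if the latter is below half the threshold. The noise term is an explicit function of the variance, dominated by a convex function, so Jensen's inequality controls its sum however many jumps there are. This dispenses with HMT's provisional assumption of normality and its later removal, their separate Gaussian calculations near to and away from jumps, and their division of levels at a multiple of $\log\log n$. One step, the last, has no counterpart in HMT. It justifies a bound that they state without details; see Remark 2.3.

HMT's outline is the only earlier proof that we know, and it builds on the formulas of Hall and Patil (1995) for a fixed density. The estimator is of the type studied by Donoho, Johnstone, Kerkyacharian and Picard (1996). We follow HMT in classifying coefficients by whether they meet a jump, and Donoho and Johnstone (1994) in analysing risk one coordinate at a time. The role of the coefficients below the threshold is familiar from Kerkyacharian and Picard (2000). Our tail calculation is Cramér's tilting argument; see Petrov (1975), Chapter 8, and Fan, Grama and Liu (2012). The last step uses local linear independence of scaling functions, due to Lemarié (1991) and Meyer (1991), to obtain a Remez-type inequality like the one defining the "good" functions of Kleinbock and Margulis (1998). We prove what we need of these results. Beyond textbook properties of wavelets, we quote only the Berry–Esseen theorem and Dirichlet's approximation theorem.

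## 2. Methodology and main result

### 2.1. Model for the density

Fix $\alpha,\beta>1$ and a function $g$ on $[0,1]$ with $r\ge1$ continuous derivatives and $\alpha^{-1}\le g\le\alpha$. For $m\ge1$ and $0<\eta\le\alpha$, let $\mathscr F$ be the class of densities $f$ that vanish outside $[0,1]$ and satisfy
$$f=g+k_l\eta\quad\text{and}\quad\beta^{-1}\le f\le\beta\quad\text{on }\mathscr I_l=((l-1)/m,\,l/m],\qquad1\le l\le m,$$
for integers $k_l$ with $|k_{l+1}-k_l|=1$. All of $m$, $\eta$ and $f$ may depend on $n$.

### 2.2. Wavelet expansion

Conditions (W) are that $\phi$ is a Hölder continuous, compactly supported, orthonormal scaling function with $\int\phi=1$, and that $\psi$ is the associated wavelet. We use the following standard facts [Daubechies (1992)]. After an integer shift, $\phi$ and $\psi$ are supported on $[0,N]$, and
$$\phi(x)=\sum_{k=0}^Nc_k\phi(2x-k),\qquad\psi(x)=\sum_{k=0}^Nc'_k\phi(2x-k),$$
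where $c_0c_N\neq0$ and $c_k'=(-1)^kc_{N-k}$. The even shifts of $(c_k)$ and $(c'_k)$ together form an orthogonal basis of $\ell^2(\mathbb Z)$.

The integer $r$ is the order of the wavelet: $\int y^k\psi(y)\,dy=0$ for $0\le k<r$, and $\kappa=(r!)^{-1}\int y^r\psi(y)\,dy\ne0$. For $p>0$ put $p_i=2^ip$. The functions
$$\phi_j(x)=p^{1/2}\phi(px-j),\qquad\psi_{ij}(x)=p_i^{1/2}\psi(p_ix-j),\qquad i\ge0,\ j\in\mathbb Z,$$
form an orthonormal basis of $L^2(\mathbb R)$. Write $b_j=\int f\phi_j$ and $b_{ij}=\int f\psi_{ij}$.

### 2.3. Estimation

Given independent $X_1,\dots,X_n$ with density $f$, let $\hat b_j$ and $\hat b_{ij}$ be the sample means of $\phi_j(X_k)$ and $\psi_{ij}(X_k)$. The estimator is
$$\hat f=\sum_j\hat b_j\phi_j+\sum_{i=0}^{q-1}\sum_j\hat b_{ij}I(|\hat b_{ij}|>\delta)\psi_{ij}.$$

### 2.4. Main theorem

Equations (2.1)–(2.8) are numbered as in HMT. Put $\Psi(x)=\int_{-\infty}^x\psi$. We always assume that
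$$\log n=O(q),\qquad n/(p^{2r+1}\log n)\to0,\qquad p_q(\log n)^3/n\to0.\tag{2.1}$$
The finer results also need some of the conditions
$$\sup_j\inf_{0\le x<1}|\Psi(x+j)|>0,\tag{2.2}$$
$$m/p=O(1),\tag{2.3}$$
$$m/p\to0.\tag{2.4}$$
The threshold is, for a constant $C>0$,
$$\delta=C(2n^{-1}\log n)^{1/2}.\tag{2.5}$$

Let $s_{il}^2=\sum_j\Psi(p_ilm^{-1}-j)^2$, and define
$$s^2=\frac{p_q}{m-1}\sum_{i\ge q}\sum_{l=1}^{m-1}\frac{s_{il}^2}{p_i},\qquad s_0^2=p_q\sum_{i\ge q}\frac{s_{i0}^2}{p_i},\qquad s_1^2=p_q\sum_{i\ge q}\frac{s_{im}^2}{p_i},$$
with $s^2=1$ if $m=1$. Under (2.2) these quantities are bounded away from $0$ and $\infty$. Further, put
$$A=2C\pi^{-1/2},\qquad B=(1-2^{-2r})^{-1}\kappa^2\int(g^{(r)})^2,\qquad B_1=I(B>0),$$
$$\rho=\frac{n\eta^2}{p\log n},\qquad\rho^*=\rho\max(1,m/p),\qquad a_n=n^{-1}(\log n)^{1/2}p_q\int_0^1f^{1/2}n^{-C^2/f},$$
$$b_n=\begin{cases}m\eta^2/p_q,&m\le p_q,\\ (m\eta/p_q)^2,&p_q<m\le p_q/\min(\eta,1),\\ 1,&\text{otherwise.}\end{cases}$$
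We write $u_n\sim v_n$ if $u_n=\{1+o(1)\}v_n$, and $u_n\asymp v_n$ if each is of the order of the other.

**Theorem.** *Assume* (W), (2.1) *and* (2.5). *Then*
$$\int E(\hat f-f)^2=O\{n^{-1}p+p^{-2r}+a_n+b_n+p_q^{-1}+mn^{-1}\min(1,\rho^*)\log n\}.\tag{2.6}$$
*If* (2.2) *and* (2.3) *also hold, then*
$$\int E(\hat f-f)^2\asymp n^{-1}p+p^{-2r}B_1+p_q^{-1}(m\eta^2+1)+a_n+mn^{-1}\min(1,\rho)\log n.\tag{2.7}$$
*If* (2.2) *and* (2.4) *hold, then for some $\zeta_n$ bounded away from $0$ and $\infty$,*
$$\begin{aligned}\int E(\hat f-f)^2\sim{}&n^{-1}p+p^{-2r}B+p_q^{-1}\{(m-1)\eta^2s^2+f(0+)^2s_0^2+f(1-)^2s_1^2\}\\&+a_nA+\zeta_nmn^{-1}\min(1,\rho)\log n.\end{aligned}\tag{2.8}$$
*All three statements are uniform in $f\in\mathscr F$.*

**Remark 2.1** (Comparison with the printed statement). We have repaired three misprints in HMT. The levels start at $i=0$, as completeness of the basis and the value of $B$ require. The factor in front of the sums defining $s_0^2$ and $s_1^2$ is $p_q$, not $p_q^{-1}$. The $c_k$ need not be positive.

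The theorem is slightly stronger than HMT's in two respects: they have $(\log n)^6$ in (2.1), and a remainder $o(p^{-2r})$ in (2.7) and (2.8). It is weaker in one: they have $\rho$ in place of $\rho^*$ in (2.6). The two versions of (2.6) are equivalent if $m=O(p)$ or if $\rho$ is bounded away from zero.

**Remark 2.2** [Failure of (2.6) with $\rho$ in place of $\rho^*$]. Let $n$ run through the powers of $2^{10}$, and take
$$g\equiv1,\quad C=1,\quad p=n^{1/2},\quad p_q=n^{9/10},\quad m=4n^{4/5},\quad\eta=n^{-2/5}.$$
Let $k_l$ repeat the cycle $0,1,\dots,H,H-1,\dots,-H,\dots,-1$, where $H=n^{1/5}$. HMT's assumptions hold, and their bound is $O(n^{-1/2})$.

Put $u=f-I_{[0,1]}$. On $[0,1]$ this function has period $n^{-3/5}$ and mean zero. Also $|u|\le n^{-1/5}$ and $\int u^2\sim n^{-2/5}/3$. Choose a level $i'$ with $p_{i'}\asymp n^{3/5}(\log n)^{-1/2}$. The period of $u$ is $o(1/p_{i'})$ and $\phi$ is uniformly continuous, so
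$$\int u(x)\,p_{i'}^{1/2}\phi(p_{i'}x-j)\,dx=o(n^{-1/5}p_{i'}^{-1/2})$$
uniformly in $j$. Only $O(p_{i'})$ of these integrals are nonzero. Hence the coefficients of $u$ at levels $i\ge i'$ have sum of squares asymptotic to $\int u^2$.

Each of these coefficients has square $O(n^{-2/5}/p_i)=o(\delta^2)$. Each equals $b_{ij}$, apart from $O(1)$ per level at the ends of $[0,1]$, whose total is negligible. By (3.1) and (3.9) below,
$$\int E(\hat f-f)^2\ge\{\tfrac13+o(1)\}\,n^{-2/5}.$$
Thus the printed bound fails for every wavelet satisfying (W).

**Remark 2.3** (Coefficients near the threshold). A coefficient just below $\delta$ has risk of size $n^{-1}\log n$, while one well above $\delta$ has risk of size $n^{-1}$. An upper bound on $|b_{ij}|$, from which HMT infer their (3.17a), therefore does not exclude a cost of $n^{-1}\log n$ per jump at each of about $\log\rho$ levels. Step 6 excludes this, using the equal spacing of the jumps. Steps 1–5 alone prove the theorem if $m(\log n)^2/p\to0$ or $\rho^*=O(1)$.

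## 3. Proof of the theorem

Write $L=\log n$. By (2.1), $q\asymp L$ and $p$ exceeds a positive power of $n$. The letters $K$ and $c$ denote positive constants that may change from line to line. All estimates are for large $n$, and are uniform in $f$, $i$ and $j$.

**Step 1. Preliminaries.** Let $R_{ij}=E\{\hat b_{ij}I(|\hat b_{ij}|>\delta)-b_{ij}\}^2$. Parseval's identity gives
$$\int E(\hat f-f)^2=V+\sum_{i<q}\sum_jR_{ij}+T,\qquad V=\sum_j\operatorname{var}\hat b_j,\quad T=\sum_{i\ge q}\sum_jb_{ij}^2.\tag{3.1}$$
The function $Q=\sum_j\phi(\cdot-j)^2$ is bounded, with period 1 and mean 1, and
$$nV=p\int f(x)Q(px)\,dx-\sum_jb_j^2.$$
Here $\sum b_j^2\le\beta$, and $f$ lies between $\beta^{-1}$ and $\beta$ on $[0,1]$ and has total variation $O(m)$. Hence, integrating by parts for the second relation,
$$V\asymp p/n,\qquad V=\{p+O(m)\}/n.\tag{3.2}$$

The function $\psi_{ij}$ vanishes outside the interval $(j/p_i,(j+N)/p_i)$. Call the pair $(i,j)$ *inner* if this interval lies in $(0,1)$. Call an inner pair *singular* if the interval contains a jump, and *regular* otherwise. Level $i$ has at most $p_i$ inner pairs, of which at most $Nm$ are singular. At most $2N$ further intervals meet $(0,1)$; we call these *edge* pairs. The remaining pairs contribute nothing. In every case $b_{ij}^2\le K/p_i$.

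For an inner pair, $b_{ij}=g_{ij}+h_{ij}$, where
$$g_{ij}=\int g\psi_{ij}=p_i^{-r-1/2}\{\kappa g^{(r)}(j/p_i)+o(1)\},\tag{3.3}$$
$$h_{ij}=-\eta p_i^{-1/2}\sum_{l=1}^{m-1}(k_{l+1}-k_l)\Psi(p_ilm^{-1}-j).\tag{3.4}$$
The first formula is Taylor's theorem. It shows that $g_{ij}=o(\delta)$, by (2.1). If $B=0$, then $g_{ij}=0$ exactly.

The sum in (3.4) has at most $1+Nm/p_i$ nonzero terms, and at most one if $p_i\ge Nm$. By the Cauchy–Schwarz inequality,
$$\sum_jh_{ij}^2\le K(m\eta^2/p_i)\max(1,m/p_i).\tag{3.5}$$

**Step 2. Approximation to $T$.** Sum (3.5) over $i\ge q$. The $g_{ij}^2$ and the edge pairs add $O(p_q^{-1})$, and in any case $T\le\int f^2\le\beta$. Therefore
$$T=O(b_n+p_q^{-1}).\tag{3.6}$$

Now assume (2.2) and (2.3), so that $p_q\ge Nm$. Let $J_l$ be the jump of $f$ at $l/m$, for $0\le l\le m$. Removing these jumps leaves a Lipschitz function on the line, so
$$b_{ij}=-p_i^{-1/2}\sum_{l=0}^mJ_l\Psi(p_ilm^{-1}-j)+O(p_i^{-3/2}).$$
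For $i\ge q$ the sum has at most one nonzero term, and the remainders have total sum of squares $O(p_q^{-2})$. The triangle inequality in $\ell^2$ gives $T^{1/2}=T_0^{1/2}+O(p_q^{-1})$, where $T_0=\sum_{i\ge q}\sum_lJ_l^2s_{il}^2/p_i$. Thus
$$T\sim T_0=p_q^{-1}\{(m-1)\eta^2s^2+f(0+)^2s_0^2+f(1-)^2s_1^2\}\asymp p_q^{-1}(m\eta^2+1).\tag{3.7}$$

**Step 3. The risk of one coefficient.** Fix a pair with $i<q$, drop the subscripts, and put $\xi=\hat b-b$. Then $E\xi^2\le\beta/n$ and
$$R=E\{\xi^2I(|b+\xi|>\delta)\}+b^2P(|b+\xi|\le\delta).$$
If $|b|>2\delta$, Chebyshev's inequality bounds the last term by $4E\xi^2$. So, for all $b$,
$$R\le K/n+b^2I(|b|\le2\delta).\tag{3.8}$$
In particular, the edge pairs contribute $O(q\delta^2)=o(p/n)$ to (3.1).

For an inner pair, $\sigma^2=nE\xi^2=\int\psi_{ij}^2f-b^2$ lies in $[(2\beta)^{-1},\beta]$. Define
$$w(t)=t^{1/2}n^{-C^2/t},\qquad\nu=An^{-1}L^{1/2}w(\sigma^2),\qquad e=\begin{cases}b^2,&|b|\le\delta/2,\\R,&|b|>\delta/2.\end{cases}$$
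We claim that
$$R\sim e+\nu,\qquad\text{and}\qquad e\ge c/n\ \text{ if }|b|>\delta/2.\tag{3.9}$$

The variable $Z=n^{1/2}\xi/\sigma$ has unit variance. It is a sum of independent centred terms bounded by $\varepsilon=K(p_q/n)^{1/2}$. The Berry–Esseen theorem states that the distribution function of any such sum is uniformly within $O(\varepsilon)$ of the standard normal one. Let $u\asymp L^{1/2}$, so that $\varepsilon u^3\to0$ by (2.1). We first show that
$$E\{Z^2I(|Z|>u)\}\sim(2/\pi)^{1/2}ue^{-u^2/2}.\tag{3.10}$$

Put $\Lambda(t)=\log Ee^{tZ}$. The bound on the summands gives $|\Lambda'''|\le2\varepsilon\Lambda''$. Hence $\Lambda''=1+O(\varepsilon u)$ on $[0,u]$, and so
$$\Lambda'(u)=u+O(\varepsilon u^2),\qquad\Lambda(u)=\tfrac12u^2+o(1).$$
Under the law $dP^*=e^{uZ-\Lambda(u)}dP$ the summands are still independent, and $Z$ has mean $\Lambda'(u)$ and variance $\Lambda''(u)$. By the Berry–Esseen theorem, the $P^*$-distribution function of $Y=Z-u$ is within $O(\varepsilon u^2)$ of the standard normal one. Now
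$$E\{Z^2I(Z>u)\}=e^{\Lambda(u)-u^2}E^*\{(u+Y)^2e^{-uY}I(Y>0)\}.$$
The function of $Y$ on the right has total variation $2u^2$. Its expectation is therefore within $O(\varepsilon u^4)=o(u)$ of the value for normal $Y$, which is asymptotic to $(2\pi)^{-1/2}u$. Treating $-Z$ in the same way proves (3.10).

Put $F(t)=E\{\xi^2I(|\xi|>t)\}$. By (3.10), $F(t)\sim\nu$ for $|t-\delta|\le\delta/L^2$, and both $\nu$ and $F(\delta/2)$ are $O(n^{-1-c})$.

Suppose that $|b|\le\delta/2$. The second term of $R$ is asymptotic to $b^2$, by Chebyshev's inequality. The first lies between $F(\delta+|b|)$ and $F(\delta-|b|)$. If $|b|\le\delta/L^2$, it is asymptotic to $\nu$. Otherwise both it and $\nu$ are $O(n^{-1-c})=o(b^2)$. In either case $R\sim b^2+\nu$.

Suppose that $|b|>\delta/2$. Then $R\ge E\min(b^2,\xi^2)\ge c/n$, because $P(|Z|>\frac12)\ge\frac12$. In particular $\nu=o(R)$. This proves (3.9).

Consequently, with both sums taken over inner pairs having $i<q$,
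$$\int E(\hat f-f)^2\sim V+T+\sum\nu_{ij}+\sum e_{ij}.\tag{3.11}$$

**Step 4. Approximation to $\sum\nu_{ij}$.** On $[(2\beta)^{-1},\beta]$ the function $w$ is increasing and, for large $n$, convex, and $\log w$ has Lipschitz constant $O(L)$. Let $\mathscr U_i$ be the set of points of $[0,1]$ within $N/p_i$ of a multiple of $1/m$.

For a regular pair, $\sigma_{ij}^2=f(x)+O(p_i^{-1})$ throughout the cell $(j/p_i,(j+1)/p_i)$. So $w(\sigma_{ij}^2)$ is asymptotic to $p_i$ times the integral of $w(f)$ over that cell. These cells cover $[0,1]\setminus\mathscr U_i$, up to finitely many points.

For a singular pair, Jensen's inequality gives $w(\sigma_{ij}^2)\le\int\psi_{ij}^2\,w(f)$. Here $\psi_{ij}$ vanishes outside $\mathscr U_i$, and $\sum_j\psi_{ij}^2\le Kp_i$. Combining the two cases,
$$\sum_jw(\sigma_{ij}^2)=\{1+o(1)\}\,p_i\int_0^1w(f)+O\Big\{p_i\int_{\mathscr U_i}w(f)\Big\}.$$
Since $\sum_{i<q}p_i\sim p_q$, this gives $\sum\nu_{ij}=O(a_n)$ for every $m$.

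On each $\mathscr I_l$, the function $w(f)$ varies by at most a constant factor over distances $1/(m+L)$. Its supremum there is thus at most $K(m+L)\int_{\mathscr I_l}w(f)$. As $\mathscr U_i\cap\mathscr I_l$ has length at most $2N/p_i$, the $O$-term above is $O\{(m+L)\int_0^1w(f)\}$. Under (2.3) we have $q(m+L)=o(p_q)$. Therefore
$$\sum\nu_{ij}=O(a_n)\ \text{ always},\qquad\sum\nu_{ij}\sim Aa_n\ \text{ under (2.3)}.\tag{3.12}$$

**Step 5. Approximation to $\sum e_{ij}$.** Write $\sum e_{ij}=S'+S''$, the sums over regular and singular pairs respectively. Let $\Gamma$ be the sum of $g_{ij}^2$ over singular pairs with $i<q$. By (3.3),
$$\Gamma\le KBp^{-2r}\min(1,m/p).$$

For a regular pair, $e_{ij}=g_{ij}^2$. By (3.3) and convergence of Riemann sums, level $i$ contributes
$$Bp_i^{-2r}[1-2^{-2r}+o(1)+O\{\min(1,m/p_i)\}]$$
to $S'$. Hence
$$S'=O(p^{-2r})\ \text{ always},\quad S'\asymp Bp^{-2r}\ \text{ under (2.3)},\quad S'\sim Bp^{-2r}\ \text{ under (2.4)}.\tag{3.13}$$
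The lower bound under (2.3) comes from a single, sufficiently high, fixed level.

Next put
$$t_n=mn^{-1}\min(1,\rho^*)L=\min\{mL/n,\ (m\eta^2/p)\max(1,m/p)\}.$$
We show that
$$S''\le K(t_n+\Gamma)+o(p/n)\ \text{ always},\qquad S''\ge ct_n-\Gamma-o(p/n)\ \text{ under (2.2) and (2.3)}.\tag{3.14}$$

*Upper bound.* By (3.8), $e_{ij}\le Kb_{ij}^2$. With (3.5), this gives the bound corresponding to the second entry of the minimum. For the first entry, (3.8) and $g_{ij}=o(\delta)$ give
$$e_{ij}\le K\{n^{-1}+g_{ij}^2+h_{ij}^2I(|h_{ij}|\le3\delta)\}.$$
There are at most $Nmq$ singular pairs, so the terms $n^{-1}$ sum to $O(mL/n)$. The last terms sum to $O(mq\delta^2)$. This is $o(p/n)$ if $mL^2/p\to0$, and in particular if $m\le p^{1/2}$.

We may thus suppose that $q=O(\log m)$. The levels with $p_i<Nm$ contain $O(m)$ inner pairs in all, and contribute $O(m\delta^2)$. At the other levels, $|h_{ij}|=\eta p_i^{-1/2}|\Psi(p_ilm^{-1}-j)|$ for a single $l$. In Step 6 we prove that, uniformly in $\lambda>0$,
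$$\#\{(i,j,l):\ 0\le i<q,\ 1\le l\le m,\ \lambda<2^{-i/2}|\Psi(p_ilm^{-1}-j)|<3\lambda\}=O(m)\tag{3.15}$$
when $q=O(\log m)$. So each band $2^{1-k}\delta<|h_{ij}|<3\cdot2^{1-k}\delta$, $k\ge0$, contains $O(m)$ pairs. Summing over $k$ gives $O(m\delta^2)=O(mL/n)$, as required.

*Lower bound.* By (2.3) there is a fixed $i_0$ with $p_{i_0}\ge Nm$. By (2.2), at each level $i\ge i_0$ each of the $m-1$ jumps has a singular pair of its own with $|h_{ij}|\ge c\eta p_i^{-1/2}$. Let $i_1$ be the least $i\ge i_0$ for which $\eta p_i^{-1/2}\sup|\Psi|\le\delta/4$. Then $\eta^2/p_{i_1}\asymp\min(\eta^2/p,\delta^2)$.

If $i_1<q$, these pairs at level $i_1$ have $e_{ij}=b_{ij}^2\ge\frac12h_{ij}^2-g_{ij}^2$. Hence
$$S''+\Gamma\ge c(m-1)\min(\eta^2/p,\delta^2).$$
If $i_1\ge q$, then at every level $i_0\le i<q$ they have $|b_{ij}|\ge c\delta$, and so $e_{ij}\ge c/n$ by (3.9). Hence $S''\ge c(m-1)L/n$. In either case, replacing $m-1$ by $m$ costs $O(L/n)=o(p/n)$. This proves (3.14).

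Now substitute (3.2), (3.6), (3.7) and (3.12)–(3.14) into (3.11). The bounds that hold for all $m$ give (2.6). Under (2.2) and (2.3) we have $\rho^*\asymp\rho$ and $\Gamma=O(S')$, which gives (2.7). Under (2.2) and (2.4), $\rho^*=\rho$ for large $n$, and $S''$ is within $o(n^{-1}p+Bp^{-2r})$ of an interval $[ct_n,Kt_n]$. Taking $\zeta_nt_n$ to be the point of this interval nearest to $S''$ gives (2.8).

**Step 6. Completion.** We prove (3.15), which is a deterministic statement. Write $\langle x\rangle$ for the fractional part of $x$. Every nonzero value $\Psi(p_ilm^{-1}-j)$ is the value at $\langle2^{i+1}pl/m\rangle$ of one of the functions
$$G(x)=\Psi\{(x+k)/2\},\qquad0\le x\le1,\quad0\le k<2N,$$
with different $j$ giving different $k$. Fix such a $G$, not identically zero, and normalize it so that $\sup|G|=1$. Since $q=O(\log m)$, the levels split into boundedly many blocks of length at most $1+\frac14\log_2m$. It therefore suffices to prove that, for all real $\theta$ and all $\lambda>0$, with $\lambda_i=2^{i/2}\lambda$,
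$$\#\{(i,l):\ 1\le2^i\le m^{1/4},\ 1\le l\le m,\ \lambda_i<|G(\langle2^i\theta l\rangle)|<3\lambda_i\}\le Km.\tag{3.16}$$

*(a) Small values of $G$.* Let $\mathscr W$ be the finite-dimensional space spanned by the restrictions to $[0,1]$ of the $\phi(\cdot-j)$. By the dilation equation, restricting to one half of $[0,1]$ and rescaling maps $\mathscr W$ into itself.

This map is onto. Indeed, on the given half only $N$ consecutive functions $\phi(2\cdot-k)$ are nonzero. If the map were not onto, some nonzero sequence supported on those $N$ indices would be orthogonal to all even shifts of $(c_k)$. It would then be a finite combination of even shifts of $(c_k')$. But the support of such a combination spans at least $N+1$ indices, because $c_0'c_N'\neq0$. Being onto, the map is also one-to-one.

For a dyadic interval $\Delta\subseteq[0,1]$, let $\|G\|_\Delta$ be the supremum of $|G|$ on $\Delta$, and $\omega_\Delta$ the oscillation of $G$ there. After rescaling, $G$ on $\Delta$ is a primitive of an element of $\mathscr W$. Equivalence of norms in finite dimensions gives
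$$|G(x)-G(y)|\le K\omega_\Delta|x-y|/|\Delta|\quad(x,y\in\Delta),\qquad\|G\|_{\Delta'}\ge c\|G\|_\Delta,\tag{3.17}$$
where $\Delta'$ is either half of $\Delta$.

We deduce that there is a constant $\gamma\in(0,1]$ with the following property. If $H\ge1$, $\epsilon>0$, and $z$ is a random point of $\Delta$ with $P(z\in\mathscr E)\le H(|\mathscr E|/|\Delta|+\epsilon)$ for all intervals $\mathscr E$, then
$$P\{|G(z)|\le\epsilon\|G\|_\Delta\}\le KH\epsilon^\gamma.\tag{3.18}$$

To see this, note that by (3.17) there is a fixed power of two, $W\ge2$, such that $|G|\ge\frac12\|G\|_\Delta$ on one of the $W$ equal parts of any dyadic $\Delta$. Delete that part, and repeat the operation in each of the others. After $k$ rounds there remain $(W-1)^k$ intervals of length $W^{-k}|\Delta|$. By (3.17), outside them $|G|\ge\chi^k\|G\|_\Delta$, for a constant $\chi\in(0,1/W]$. For $\epsilon<1$, take the largest $k$ with $\chi^k>\epsilon$. The probability in (3.18) is then at most $2H(1-W^{-1})^k$, which proves (3.18) with $\chi^\gamma=1-W^{-1}$. The case $\epsilon\ge1$ is trivial.

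*(b) Levels at which the points are well spread.* Only levels with $\lambda_i<1$ matter in (3.16). A small increase in $\theta$ cannot lower the count, so we may take $\theta$ irrational. Dirichlet's theorem provides coprime integers $a,d$ with
$$\theta=a/d+\tau,\qquad1\le d\le m^{1/2},\qquad0<|\tau|\le1/(dm^{1/2}).$$
We may take $\tau>0$, since replacing $\theta$ by $-\theta$ and $G(x)$ by $G(1-x)$ preserves (3.16)–(3.18).

Put $M=\lceil m/d\rceil$ and $\epsilon=m^{-1/4}$. Let $l$ be uniform on $\{1,\dots,dM\}$, put $z_i=\langle2^i\theta l\rangle$, and let
$$P_i=P\{\lambda_i<|G(z_i)|<3\lambda_i\}.$$
As $dM\le2m$, it is enough to show that $\sum P_i\le K$.

The point $x_i=\langle2^ial/d\rangle$ is uniform on the multiples of $1/d_i$ in $[0,1)$, where $d_i=d/\gcd(d,2^i)$. Put $y_i=2^i\tau dM$. There is a variable $U$, uniform on $[0,1]$ and independent of $l$ modulo $d$, with $|l/(dM)-U|\le1/M$. So $z_i$ is within $y_i/M\le\epsilon$ of $x_i+y_iU$, modulo 1. Conditioning on $U$ gives
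$$P(z_i\in\mathscr E)\le|\mathscr E|+2\epsilon+d_i^{-1}.$$
If $d_iy_i\ge1$, then $x_i+y_iU$ has density at most 2 modulo 1, and instead $P(z_i\in\mathscr E)\le2|\mathscr E|+4\epsilon$. By (3.18),
$$P_i\le K\{\lambda_i^\gamma+\epsilon^\gamma+d_i^{-\gamma}I(d_iy_i<1,\ d_i\lambda_i<1)\}.$$

The first two terms have bounded sums over $i$. Let $D$ be the odd part of $d$. The values of $d_i$ exceeding $D$ are distinct and of the form $2^kD$, so their contribution is also bounded. We are left with the levels at which
$$d_i=D,\qquad y_i<1/D,\qquad\lambda_i<1/D.$$

*(c) The remaining levels.* At these levels $P_i=D^{-1}\sum_xP_i(x)$, where $x$ runs over the same $D$ multiples of $1/D$ for every $i$, and $P_i(x)$ is the conditional probability given $x_i=x$.

Let $\Delta_i$ be the dyadic interval, open on the right, that contains $x$ and satisfies $Dy_i<|\Delta_i|\le2Dy_i$. These intervals are nested, and double in length with $i$. The distance from $x$ to the right endpoint of $\Delta_i$ is a positive multiple of $|\Delta_i|/D$, and so exceeds $y_i$. Given $x_i=x$, we therefore have $z_i\in[x,x+y_i]\subseteq\Delta_i$, and
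$$P(z_i\in\mathscr E\mid x_i=x)\le|\mathscr E|/y_i+2/M\le2D(|\mathscr E|/|\Delta_i|+\epsilon).$$

Put $v_i=\lambda_i/\|G\|_{\Delta_i}$. Then $P_i(x)=0$ unless $v_i<1$, and (3.18) gives $P_i(x)\le KD(v_i+\epsilon)^\gamma$. With $\gamma'=\gamma^2/2$, it follows that
$$P_i(x)\le P_i(x)^{\gamma/2}\le KD^{\gamma/2}\{v_i^{\gamma'}I(v_i<1)+\epsilon^{\gamma'}\}.$$
Now
$$v_i\asymp\min\{\lambda_i/|G(x)|,\ \lambda_i/\omega_{\Delta_i}\},$$
where $1/0=\infty$. The first entry increases geometrically in $i$. The second decreases geometrically, up to a constant factor, because (3.17) gives $\omega_{\Delta_i}\le K2^{-k}\omega_{\Delta_{i+k}}$ for $k\ge0$. Hence $\sum_iv_i^{\gamma'}I(v_i<1)\le K$, and
$$\sum_iP_i(x)\le KD^{\gamma/2}.$$

Finally, $G$ is Lipschitz, so $P_i(x)>0$ requires $|G(x)|\le3\lambda_i+Ky_i\le K/D$. By (3.18) with $\Delta=[0,1]$, this holds for a proportion at most $KD^{-\gamma}$ of the points $x$. The remaining levels therefore contribute at most $KD^{-\gamma/2}$ to $\sum P_i$. This proves (3.16), and with it the theorem. $\square$

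## References

Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

Fan, X., Grama, I. and Liu, Q. (2012). Sharp large deviation probabilities for sums of independent bounded random variables. arXiv:1206.2501.

Hall, P., McKay, I. and Turlach, B. A. (1996). Performance of wavelet methods for functions with many discontinuities. *Ann. Statist.* **24** 2462–2476.

Hall, P. and Patil, P. (1995). Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. *Ann. Statist.* **23** 905–928.

Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test* **9** 283–344.

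Kleinbock, D. Y. and Margulis, G. A. (1998). Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* **148** 339–360.

Lemarié, P. G. (1991). Fonctions à support compact dans les analyses multi-résolutions. *Rev. Mat. Iberoamericana* **7** 157–182.

Meyer, Y. (1991). Ondelettes sur l'intervalle. *Rev. Mat. Iberoamericana* **7** 115–133.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer, Berlin.
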